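# BEST SPLINE INTERPOLATION WITH THE FEWEST INFLECTION POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape-preserving cubic spline computed by the Newton method of Irvine, Marin, and Smith can have three times as many inflection points as the data. For data with nonzero second divided differences, we minimize the $L^2$ norm of the second derivative over all interpolants with at most $K$ inflection points, whose positions are free. This problem is nonconvex. Its solutions are $C^2$ cubic splines, and there can be exponentially many of them. When $K$ is the least number that the data allow, we show that the problem is submodular in the alternating slopes. For rational data it can then be solved globally, to accuracy $\varepsilon$, in time polynomial in the size of the data and $\log(1/\varepsilon)$. When $K$ is part of the input, the same task is NP-hard, even for strictly convex data at equally spaced nodes.

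**Key words.** shape-preserving interpolation, splines, inflection points, submodular functions, computational complexity

**AMS subject classifications.** 41A29, 65D07, 90C26, 90C60

## 1. Introduction

Let values $y_0,\dots,y_{N+1}$ be prescribed at nodes $t_0<\dots<t_{N+1}$, $N\ge2$. Put
$$I_i=[t_i,t_{i+1}],\qquad h_i=t_{i+1}-t_i,\qquad \Delta_i=(y_{i+1}-y_i)/h_i,\qquad d_j=\Delta_j-\Delta_{j-1}.$$
Up to positive factors, $d_1,\dots,d_N$ are the second divided differences. Let $B_j$ be the piecewise linear B-spline with $B_j(t_l)=\delta_{jl}$, and let $\mathcal S$ be the span of $B_1,\dots,B_N$. For $\lambda\in\mathcal S$ we write $\lambda_j=\lambda(t_j)$. A function $g\in L^2[t_0,t_{N+1}]$ is the second derivative of an interpolant $f$ exactly when
$$\int gB_j=d_j,\qquad j=1,\dots,N. \tag{1}$$
Minimizing the $L^2$ norm $\|g\|$ subject to (1) gives the natural cubic spline. As in [4], we assume throughout that all $d_j$ are nonzero, and we put $\sigma_j=\operatorname{sign}d_j$.

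To remove the oscillations of the natural spline, Micchelli, Smith, Swetits, and Ward [9] added sign constraints. Place $I_i$ in $\Omega_1$ if $d_i,d_{i+1}>0$, in $\Omega_2$ if $d_i,d_{i+1}<0$, and in $\Omega_3$ otherwise. The two end intervals go to $\Omega_1$ or $\Omega_2$ according to $\sigma_1$ and $\sigma_N$. The *shape-preserving spline* minimizes $\|g\|$ subject to (1), $g\ge0$ on $\Omega_1$, and $g\le0$ on $\Omega_2$. It is characterized by (1) and
$$g=\lambda_+\ \text{on }\Omega_1,\qquad g=-\lambda_-\ \text{on }\Omega_2,\qquad g=\lambda\ \text{on }\Omega_3,\qquad \lambda\in\mathcal S, \tag{2}$$
where $\lambda_\pm=\max\{\pm\lambda,0\}$. Irvine, Marin, and Smith [7] introduced a Newton method for finding $\lambda$. Its local quadratic convergence was established by Dontchev, Qi, Qi, and Yin [4].

The freedom left on $\Omega_3$ has a price. Take $t_j=j$ and $d=(177,11,-11,-177)$. Then (1) and (2) hold with $(\lambda_1,\dots,\lambda_4)=(288,-96,96,-288)$. The data turn once, from convex to concave, but $g$ has the signs $+,-,+,-$ and two jumps. We therefore ask which interpolant is best among those that turn no more often than the data, and whether it can be computed.

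A *pattern* of $g$ is a step function $\omega$ with values $\pm1$ such that $\omega g\ge0$ almost everywhere. Let $S(g)$ be the least number of jumps of a pattern of $g$; this is the number of inflection points of $f$. For a vector, $S$ counts sign changes after zeros are deleted. Our problem is
$$\text{minimize }\|g\|^2\quad\text{subject to (1) and } S(g)\le K. \tag{3}$$
We denote its optimal value by $v_K$. The least feasible $K$ is $S(d)$.

The feasible set of (3) is in general not convex, and the dual approach of [4] does not apply to it. We rely instead on the following result. A function $\varphi$ on a lattice is *submodular* if $\varphi(x\vee y)+\varphi(x\wedge y)\le\varphi(x)+\varphi(y)$.

**THEOREM 1.1** (see [6, Chapter 10], [11]). *Let $\mathcal D$ be a family of subsets of an $n$-element set, closed under union and intersection. Suppose that we know its smallest member and, for each element, the smallest member containing that element, if there is one. Then a submodular function on $\mathcal D$ can be minimized with a number of evaluations polynomial in $n$. If its values are rational, the remaining work is polynomial in $n$ and their encoding length.*

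Section 2 describes the solutions of (3). In section 3 we prove that, for $K=S(d)$, the problem is a submodular minimization, and we obtain a polynomial-time algorithm for rational data. In section 4 we prove that no such algorithm exists for general $K$ unless P = NP. Section 5 gives data with $S(d)=n$ and $N=12n$ for which the shape-preserving spline has $3n$ inflection points and (3), with $K=n$, has at least $2^n$ solutions.

Among earlier works, [3, 4, 7, 9] treat convex problems, in which the regions of convexity and concavity are fixed beforehand. Free inflection points occur in statistical smoothing; see Mammen [8] and Riedel [10]. Riedel proves that optimal change points exist, notes that they need not be unique, and describes the search for them as computationally intensive. We know of no earlier polynomial-time global method, or hardness result, for (3). Slopes were used as the unknowns of convex interpolation in [2]. That partial minimization preserves submodularity is due to Topkis [12], and Atamtürk and Gómez [1] exploit submodularity in a similar way for quadratic programs with indicator variables. The main step here is to find a submodular function that accounts for the number of inflection points.

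## 2. Form of the solutions

For $g=f''$ satisfying (1), define the slopes $m_j=f'(t_j)$ and the moments
$$b_{j-1}=\int_{I_{j-1}}gB_j=m_j-\Delta_{j-1},\qquad a_j=\int_{I_j}gB_j=\Delta_j-m_j,\qquad j=1,\dots,N. \tag{4}$$
Thus $b_{j-1}+a_j=d_j$, and an inner interval $I_i$, $1\le i<N$, has the two moments $a_i,b_i$. If $g$ is linear on $I_i$, then, omitting the index on $a,b,h$,
$$hg(t_i+)=4a-2b,\qquad hg(t_{i+1}-)=4b-2a,\qquad h\int_{I_i}g^2=q(a,b):=4(a^2-ab+b^2). \tag{5}$$
This linear function is the unique function of least norm with the given moments.

A *ramp* on $I_i$ is a function $\pm\ell_+$, where $\ell$ is linear and changes sign inside $I_i$. The nonnegative ramps vanishing near $t_{i+1}$ correspond one-to-one to the moments $a>2b>0$. Such a ramp has mass $a+b$, support of length $3bh/(a+b)$, and
$$h\int_{I_i}g^2=\frac{4(a+b)^3}{9b}=q(a,b)+\frac{4(a-2b)^3}{9b}. \tag{6}$$
The other ramps are obtained by reflection and by a change of sign.

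**PROPOSITION 2.1.** *If (3) is feasible, it has a solution. For each solution $g$ there is $\lambda\in\mathcal S$ such that, for every pattern $\omega$ of $g$ with at most $K$ jumps,*
$$g=\omega(\omega\lambda)_+ \tag{7}$$
*and $\lambda$ vanishes at the jumps of $\omega$. In particular, $g$ is continuous and is linear or a ramp on each $I_i$, so that $f$ is a $C^2$ cubic spline, possibly with additional knots.*

*Proof.* A minimizing sequence has a subsequence that converges weakly and whose patterns converge almost everywhere to a step function with at most $K$ jumps. The weak limit is a solution.

Let $g$ be a solution with a pattern $\omega$ having at most $K$ jumps. Consider the convex cone $C=\{(\int uB_j)_j:\omega u\ge0\}$. If $d$ were on its boundary, there would be a nonzero $\mu\in\mathcal S$ with $\omega\mu\ge0$ and $\int g\mu=0$. Then $g\mu=0$ almost everywhere. For an index with $\mu_j\ne0$ this gives $d_j=0$, which is excluded.

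So $d$ is interior to $C$. Hence, as in [9], the convex problem of minimizing $\|u\|^2$ subject to (1) and $\omega u\ge0$ has a Lagrange multiplier, and (7) follows. For each $j$, the equality $\lambda=g$ holds on a subset of positive measure of $I_{j-1}\cup I_j$. This determines $\lambda_j$, so $\lambda$ does not depend on $\omega$.

Suppose $\lambda(\xi)\neq0$ at a jump $\xi$ of $\omega$. On one side of $\xi$ we have $\omega\lambda<0$, and hence $g=0$. Moving the jump slightly to that side gives another pattern of $g$, for which (7) fails. Therefore $\lambda(\xi)=0$. It follows that $g$ equals either $\lambda$ or $0$ on each component of $\{\lambda\ne0\}$. ∎

The next lemma is a form of the classical variation-diminishing property.

**LEMMA 2.2.** *For a solution $g$ of (3), the sequence*
$$\Sigma=\bigl(b_0,\,g(t_1),\,a_1,\ b_1,\,g(t_2),\,a_2,\ \dots,\ b_{N-1},\,g(t_N),\,a_N\bigr) \tag{8}$$
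*satisfies $S(d)\le S(\Sigma)\le S(g)$. Problem (3) is feasible if and only if $K\ge S(d)$.*

*Proof.* If $g$ is linear on an inner interval, its moments are positive multiples of $g(t_i+h_i/3)$ and $g(t_i+2h_i/3)$. If it is a ramp, both moments have the sign of the ramp. On the end intervals $g$ is a multiple of $B_1$ or $B_N$. Hence $S(\Sigma)\le S(g)$. One of $b_{j-1},a_j$ has the sign $\sigma_j$, so $S(d)\le S(\Sigma)$.

Conversely, let $u_j\geq0$ have integral one and be supported close to $t_j$. The matrix $(\int u_lB_j)$ is close to the identity. So (1) has a solution $\sum c_ju_j$ with $\operatorname{sign}c_j=\sigma_j$, and this function has $S(d)$ sign changes. ∎

## 3. The least number of inflection points

In this section $K=S(d)$. We take $m\in\mathbf R^N$ as the unknown and define the moments by (4). The *state* of node $j$ is
$$s_j=-1\ \text{ if }\sigma_jb_{j-1}<0,\qquad s_j=1\ \text{ if }\sigma_ja_j<0,\qquad s_j=0\ \text{ otherwise}.$$
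Thus $s_j=0$ means that $m_j$ lies between the slopes of the two adjacent chords. We impose the rules
$$s_j=1\ \Rightarrow\ j<N\text{ and }\sigma_{j+1}\ne\sigma_j,\qquad\quad s_j=-1\ \Rightarrow\ j>1\text{ and }\sigma_{j-1}\ne\sigma_j. \tag{9}$$
Motivated by (6), define
$$\pi(\alpha,\beta)=\begin{cases}4(\alpha-2\beta)_+^3/(9\beta)&\text{if }\beta>0,\\ 0&\text{if }\beta\le0,\ \alpha\le0,\\ +\infty&\text{if }\beta\le0<\alpha.\end{cases}$$
Note that $\pi(\alpha,\beta)\ne0$ exactly when $\alpha>\max\{0,2\beta\}$. Each inner interval receives a right and a left penalty:
$$R_i=\begin{cases}\pi(\sigma_{i+1}a_i,\sigma_{i+1}b_i)&\text{if }s_{i+1}\ne1,\\0&\text{if }s_{i+1}=1,\end{cases}\qquad L_i=\begin{cases}\pi(\sigma_ib_i,\sigma_ia_i)&\text{if }s_i\ne-1,\\0&\text{if }s_i=-1.\end{cases}$$
Put $E(m)=+\infty$ if (9) fails, and otherwise
$$E(m)=\frac{3b_0^2}{h_0}+\frac{3a_N^2}{h_N}+\sum_{i=1}^{N-1}\frac{q(a_i,b_i)+R_i+L_i}{h_i}. \tag{10}$$
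The penalties switch off abruptly when a state changes, so $E$ is in general neither convex nor continuous.

Call $s\in\{-1,0,1\}^N$ *admissible* if it satisfies (9) and $(s_i,s_{i+1})\ne(1,-1)$ for all $i$. Under (9), the pair $(1,-1)$ gives $R_i=\infty$. Hence the state vector is admissible whenever $E(m)<\infty$.

Let $E(m)<\infty$. Then at most one of $R_i,L_i$ is positive, since they require $|a_i|>2|b_i|$ and $|b_i|>2|a_i|$, respectively. Define $g_m$ as the function with the moments (4) that is

- a multiple of $B_1$ on $I_0$ and of $B_N$ on $I_N$;
- a ramp on each inner interval with $R_i+L_i>0$;
- linear on the other inner intervals.

Then $g_m$ satisfies (1), and $\|g_m\|^2=E(m)$ by (5) and (6). Moreover,
$$s_j=0\quad\Longrightarrow\quad\sigma_jg_m(t_j\pm)\ge0. \tag{11}$$
Indeed, let $\sigma_j=1$, so that $b_{j-1}\ge0$. On an end interval, or for a ramp, the piece on $I_{j-1}$ has the sign of $b_{j-1}$. For a linear piece on an inner interval, $R_{j-1}=0$ gives $a_{j-1}\le2b_{j-1}$, and (5) applies. The other cases follow by reflection and change of sign. We use these two symmetries below without further comment.

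**LEMMA 3.1.** *If $g$ solves (3) and has slopes $m$, then $E(m)\le\|g\|^2$, with equality only if $g=g_m$.*

*Proof.* By Lemma 2.2, $S(\Sigma)=S(d)$. If $s_j=1$, then $\Sigma$ has a subsequence with the signs
$$\sigma_1,\dots,\sigma_j,-\sigma_j,\sigma_{j+1},\dots,\sigma_N.$$
This has more than $S(d)$ changes unless $j<N$ and $\sigma_{j+1}\ne\sigma_j$. Hence (9) holds.

Suppose that $R_i\ne0$. Put $j=i+1$ and let $\sigma_j=1$. Then $a_j\ge0$ and $a_i>\max\{0,2b_i\}$. Assume that $g$ is linear on $I_i$, so that $g(t_j)<0$ by (5). If $a_j=0$, then $g$, being continuous, must change sign on $I_j$. In that case $j<N$, $g$ is linear on $I_j$, and $b_j>0$ by (5).

Thus $a_i>0$, $g(t_j)<0$, and $a_j$ or $b_j$ is positive. The sign $\sigma_i$ is carried by $b_{i-1}$ or $a_i$, and $\sigma_{j+1}$, if present, by $b_j$ or $a_{j+1}$. Consequently
$$S(\Sigma)\ge S(\sigma_1,\dots,\sigma_i,1,-1,1,\sigma_{j+1},\dots,\sigma_N)=S(d)+2,$$
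a contradiction. So $g$ is a ramp on $I_i$. Then $a_i>2b_i>0$, $R_i$ is finite, and $L_i=0$. The case $L_i\neq0$ is symmetric.

It follows that $E(m)<\infty$ and that $g=g_m$ on the end intervals and wherever a penalty is positive. On the remaining intervals, $g_m$ is the unique function of least norm with the moments of $g$. ∎

The function $g_m$ can have too many sign changes, but these can be removed. Call node $j$ *defective* if
$$s_j\sigma_jg_m(t_j-)<0<s_j\sigma_jg_m(t_j+).$$

**LEMMA 3.2.** *Let $E(m)<\infty$. A defect can be removed by changing one slope, in such a way that $E$ decreases strictly and no new defect arises. If there are no defects, then $S(g_m)\le S(d)$.*

*Proof.* Let $j$ be defective, with $s_j=\sigma_j=1$. Then $b_{j-1}>0>a_j$, while $g_m(t_j-)<0<g_m(t_j+)$. Hence both adjacent intervals are inner and both pieces are linear. By (5),
$$a_{j-1}>2b_{j-1}>0,\qquad b_j<2a_j<0.$$
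Increase $m_j$ until $a_{j-1}=2b_{j-1}$ or $b_j=2a_j$, whichever comes first. No state changes during this move.

The four penalties of the two intervals remain zero. We have $R_{j-1}=0$ because $s_j=1$, and $L_j=0$ because $b_j<0$. Also $L_{j-1}=R_j=0$, because $a_{j-1}\ge2b_{j-1}>0$ and $b_j\le2a_j<0$. Therefore
$$\partial E/\partial m_j=2g_m(t_j-)-2g_m(t_j+)<0$$
throughout the move. At its end, one of the two limits at $t_j$ is zero. By (5), $g_m(t_{j-1}+)$ stays positive and $g_m(t_{j+1}-)$ stays negative, so no other node is affected.

Now assume that there are no defects. Since $g_m$ is monotone on each interval and vanishes at $t_0$ and $t_{N+1}$, $S(g_m)$ is the number of sign changes in
$$g_m(t_1-),\ g_m(t_1+),\ \dots,\ g_m(t_N-),\ g_m(t_N+).$$
We attach to each entry an integer label $k$ such that the entry is zero or has the sign $(-1)^k\sigma_1$. Put $\rho_j=S(d_1,\dots,d_j)$. By (11) and the absence of defects, the two entries at node $j$ can be given nondecreasing labels from $\{\rho_j,\rho_j+s_j\}$.

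Since $s$ is admissible, $s_j=1$ implies $\rho_{j+1}=\rho_j+1$ and $s_{j+1}\ge0$. Likewise $s_{j+1}=-1$ implies $\rho_j=\rho_{j+1}-1$ and $s_j\le0$. Also $s_1\ge0\ge s_N$. So the entire sequence of labels is nondecreasing and lies in $[0,S(d)]$. ∎

The two lemmas show that $v_K=\min E$ and that the solutions of (3) are exactly the functions $g_m$ for which $m$ minimizes $E$.

Order $\mathbf R^N$ componentwise in the alternating coordinates $z_j=(-1)^jm_j$. Thus $m\vee m'$ takes the larger slope at even nodes and the smaller one at odd nodes.

**LEMMA 3.3.** *The function $E$ is submodular in this order.*

*Proof.* The end terms of (10) and the rules (9) involve one coordinate at a time. Up to a constant vector, $(a_i,b_i)=(-1)^{i+1}(z_i,z_{i+1})$. Submodularity in two variables is unaffected by interchanging the variables or by reversing both signs. So it suffices to show that $q$, $R_i$, and $L_i$ are submodular in $(a_i,b_i)$. For $q$ this holds because its mixed derivative is $-4$.

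For $c>0$, let $\pi_c(\alpha,\beta)$ equal $\pi(\alpha,\beta)$ if $\beta\le c$, and $0$ if $\beta>c$. Since $s_{i+1}\neq1$ means $\sigma_{i+1}b_i\le|d_{i+1}|$, and $s_i\ne-1$ means $\sigma_ia_i\le|d_i|$, we have
$$R_i=\pi_{|d_{i+1}|}(\sigma_{i+1}a_i,\sigma_{i+1}b_i),\qquad L_i=\pi_{|d_i|}(\sigma_ib_i,\sigma_ia_i).$$
It remains to check that, for $\alpha<\alpha'$ and $\beta<\beta'$,
$$\pi_c(\alpha,\beta)+\pi_c(\alpha',\beta')\le\pi_c(\alpha',\beta)+\pi_c(\alpha,\beta').$$
Let $\beta\le0$. If $\alpha'>0$, the right side is infinite, and if $\alpha'\le0$, all four terms vanish. For $\beta>0$, the derivative $\partial\pi_c/\partial\alpha$ equals $4(\alpha-2\beta)_+^2/(3\beta)$ when $\beta\le c$ and zero when $\beta>c$. It is nonincreasing in $\beta$, which gives the inequality. ∎

For an admissible $s$, let $C(s)$ be the set of all $m$ with state vector $s$. It is a product of intervals. Define
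$$V(s)=\inf\{E(m):m\in C(s)\}. \tag{12}$$

**LEMMA 3.4.** *Problem (12) is convex and has a finite value. For rational nodes, values, and $\delta\in(0,1)$, a rational $m^s\in C(s)$ with $E(m^s)\le V(s)+\delta$ can be computed deterministically in time polynomial in the size of the data and $\log(1/\delta)$.*

*Proof.* If $s_{i+1}=1$, then $R_i=0$. If $s_{i+1}=-1$, admissibility makes both arguments of $\pi$ nonpositive, and again $R_i=0$. If $s_{i+1}=0$, the second argument is nonnegative on $C(s)$ and positive in its interior. On $\beta\ge0$, the function $\pi$ is the closed perspective of the convex function $\frac49(\alpha-2)_+^3$. The same reasoning applies to $L_i$. So $E$ is convex on $C(s)$, and it is finite and $C^1$ in the interior.

Define the interior point $m^0$ by $\sigma_jb_{j-1}=(s_j+\frac12)|d_j|$. Since $E\ge2\sum_j b_{j-1}^2/h_{j-1}$, the set $\{E\le E(m^0)\}$ lies in a cube of polynomial encoding length. Intersect this cube with the closure of $C(s)$. Shrink the resulting box toward $m^0$ by the factor $1-\theta$, where $\theta=\frac12\min\{1,\delta/E(m^0)\}$.

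By convexity, the minimum of $E$ over the smaller box is at most $V(s)+\delta/2$. On this box the denominators in $\pi$ are at least $\theta\min_j|d_j|/2$. Hence the gradient of $E$ has a bound of polynomial encoding length. Values and gradients at rational points can be computed exactly, so the ellipsoid method [6] gives the required point in polynomial time. ∎

We identify an admissible $s$ with the set
$$X(s)=\{(j,k):\ 1\le j\le N,\ k\in\{0,1\},\ (-1)^j\sigma_js_j\ge k\}.$$

**ALGORITHM 3.5.**

(S.0) Given a rational $\varepsilon\in(0,1)$, put $\delta=\varepsilon/(4N^2+1)$.

(S.1) Using Theorem 1.1, minimize $\varphi(s)=E(m^s)-\delta|X(s)|^2$ over the admissible $s$, computing $m^s$ by Lemma 3.4 when it is needed.

(S.2) For the minimizer $s$, remove the defects of $m^s$ as in Lemma 3.2. Return $g_m$ for the resulting $m$.

**THEOREM 3.6.** *Let all $d_j$ be nonzero and let $K=S(d)$.*

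(a) *The slope vectors of the solutions of (3) are closed under $\vee$ and $\wedge$.*

(b) *The global optimal value $v_K$ can be found from the values of polynomially many, in $N$, of the convex problems (12).*

(c) *For rational data, Algorithm 3.5 returns a piecewise linear, possibly discontinuous, function $g$ with rational breakpoints and coefficients. It satisfies (1) exactly, $S(g)=S(d)$, and $\|g\|^2\le v_K+\varepsilon$. The running time is polynomial in the size of the data and $\log(1/\varepsilon)$.*

*Proof.* The slope vectors in (a) are the minimizers of $E$, so (a) follows from Lemma 3.3.

The number $(-1)^j\sigma_js_j$ is a nondecreasing function of $z_j$. Hence, if $m\in C(s)$ and $m'\in C(s')$, the states of $m\vee m'$ and $m\wedge m'$ correspond to $X(s)\cup X(s')$ and $X(s)\cap X(s')$. Taking infima in Lemma 3.3, we see that the admissible sets are closed under union and intersection and that $V$ is submodular on them.

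Admissibility is expressed by bounds on single coordinates and by implications between elements. Indeed, $(j,1)\in X$ implies $(j,0)\in X$. If $\sigma_i\ne\sigma_{i+1}$, excluding $(s_i,s_{i+1})=(1,-1)$ means that $(i,1)\in X$ implies $(i+1,0)\in X$, or that $(i+1,1)\in X$ implies $(i,0)\in X$, according to the sign of $(-1)^i\sigma_i$. The smallest members required in Theorem 1.1 are found by following these implications. Since $v_K=\min V$, we obtain (b).

For (c), the errors in $E(m^s)$ violate the submodular inequality by at most $2\delta$, and only for incomparable sets $X,Y$. For such sets,
$$|X\cup Y|^2+|X\cap Y|^2-|X|^2-|Y|^2=2\,|X\setminus Y|\,|Y\setminus X|\ge2.$$
So $\varphi$ is exactly submodular, and (S.1) takes polynomial time. Since $|X|\le2N$, its minimizer satisfies $E(m^s)\le v_K+(4N^2+1)\delta$.

Step (S.2) changes each slope at most once, by solving a linear equation, and it does not increase $E$. By Lemmas 3.2 and 2.2, the output has exactly $S(d)$ sign changes. ∎

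## 4. A prescribed number of inflection points

One might expect that allowing more inflection points makes (3) easier. We show that it makes the problem hard. The construction uses convex data whose natural spline has many shallow concave dips, of which only half may be kept.

Let $t_j=j$. The Gram matrix of the $B_j$ is $\frac16\operatorname{tridiag}(1,4,1)$. Its inverse $G$ satisfies $\|G\|_\infty\le3$, by diagonal dominance. Let $\mathcal J\subset\{3,\dots,N-2\}$ consist of $r$ indices at mutual distances at least 3. Given $c_j\in[1/2,53]$ for $j\in\mathcal J$, put
$$A=(c_jc_lG_{jl})_{j,l\in\mathcal J}. \tag{13}$$
In this section all constants implied by $O(\cdot)$ are absolute, and $\mathbf 1$ is the vector of ones.

For small $\epsilon>0$ and $j\in\mathcal J$, define
$$w_j=\tfrac23\epsilon^3-\epsilon^4(A\mathbf 1)_j,\qquad e_j=\frac{3w_j}{2\epsilon^2c_j},\qquad \tau_j=\frac{\epsilon^2c_j}{e_j},\qquad p_j=\frac{e_j}{\tau_j}-e_j.$$
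Since $(A\mathbf 1)_j=O(1)$, we have $e_j=\epsilon/c_j+O(\epsilon^2)$ and $p_j=c_j^{-3}+O(\epsilon)$.

Let $\bar\lambda\in\mathcal S$ have the value $-e_j$ at $j\in\mathcal J$, the value $p_j$ at $j\pm1$, and the value $1$ at the other interior nodes. On $J_j=[j-1,j+1]$, its negative part is a triangle of height $e_j$ and half-width $\tau_j$. Thus
$$\int_{J_j}\bar\lambda_-=\epsilon^2c_j,\qquad\int_{J_j}\bar\lambda_-^2=w_j.$$
We take the data $d_j=\int\bar\lambda B_j$, all of which are positive for small $\epsilon$.

**LEMMA 4.1.** *There is an absolute constant $\epsilon_0>0$ with the following property. If $r$ is even, $K=r$, and $\epsilon\le\epsilon_0/r$, then*
$$v_K=\|\bar\lambda\|^2+\frac{r\epsilon^3}{3}+\frac{\epsilon^4}{4}\Bigl(\min_\zeta\zeta^TA\zeta-\mathbf 1^TA\mathbf 1\Bigr)+O(r\epsilon^5), \tag{14}$$
*where $\zeta$ ranges over the vectors in $\{\pm1\}^{\mathcal J}$ with sum zero.*

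*Proof.* Let $P$ be the orthogonal projector onto $\mathcal S$. Then (1) says that $Pg=\bar\lambda$, and it implies $\|g\|^2=\|\bar\lambda\|^2+\|g-\bar\lambda\|^2$. For $D\subset\mathcal J$, let $J_D=\bigcup_{j\in D}J_j$. We first minimize $\|g\|$ subject to (1) and $g\ge0$ on $J_D$.

For $\nu\in\mathcal S$ with $\|\nu\|_\infty\le\epsilon$, let $u$ equal $(\bar\lambda+\nu)_-$ on $J_D$ and zero elsewhere. This function is $O(\epsilon)$ and is supported within distance $O(\epsilon)$ of $D$. Hence $\|Pu\|_\infty=O(\epsilon^2)$. By Brouwer's theorem, the map $\nu\mapsto-Pu$ has a fixed point, and this fixed point is $O(\epsilon^2)$.

With this $\nu$, put $\mu=\bar\lambda+\nu$ and $g_D=\mu+u$. Then $Pg_D=\bar\lambda$. Also $g_D=\mu_+$ on $J_D$ and $g_D=\mu$ elsewhere. So $g_D$ minimizes $\int(g^2-2\mu g)$ under the sign constraint, and it therefore solves the convex problem. The nodal values of $\mu$ and $\bar\lambda$ have the same signs, whence $S(g_D)=2(r-|D|)$.

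We use the inequality $|(x+y)_-^2-x_-^2+2x_-y|\le y^2$, whose left side vanishes when $x$ and $x+y$ are nonnegative. It gives
$$\|u\|^2=\sum_{j\in D}w_j-2\int_{J_D}\bar\lambda_-\nu+O(r\epsilon^5)=\sum_{j\in D}w_j+2\|Pu\|^2+O(r\epsilon^5).$$
In the second step we replaced $\bar\lambda_-$ by $u$ and used $\nu=-Pu$.

Next, $\int uB_j=\epsilon^2c_j+O(\epsilon^3)$ for $j\in D$. At the neighbors of $D$ this integral is $O(\epsilon^3)$, and at all other nodes it is zero. If $\chi$ is the indicator vector of $D$, then $\|Pu\|^2=\epsilon^4\chi^TA\chi+O(r\epsilon^5)$. Since $g_D-\bar\lambda=u-Pu$, we obtain, with $\zeta=2\chi-\mathbf 1$,
$$\begin{aligned}\|g_D\|^2-\|\bar\lambda\|^2&=\sum_{j\in D}w_j+\epsilon^4\chi^TA\chi+O(r\epsilon^5)\\&=\tfrac23\epsilon^3|D|+\tfrac14\epsilon^4\bigl(\zeta^TA\zeta-\mathbf 1^TA\mathbf 1\bigr)+O(r\epsilon^5).\end{aligned} \tag{15}$$

Each $g_D$ with $|D|\ge r/2$ is feasible for (3). A solution $g$ of (3) thus satisfies $\|g-\bar\lambda\|^2=O(r\epsilon^3)$. Each of the $r+1$ gaps left by the intervals $J_j$ contains a mesh interval on which $\bar\lambda$ exceeds an absolute positive constant. So $g$ takes positive values in every gap. Since $S(g)\le r$, it takes negative values in at most $r/2$ of the $J_j$. It follows that
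$$v_K=\min_{|D|\ge r/2}\|g_D\|^2.$$
Finally, $\zeta^TA\zeta=O(r)$. By (15), for small $\epsilon_0$ the minimum is attained with $|D|=r/2$, which proves (14). ∎

**THEOREM 4.2.** *It is NP-hard to compute $v_K$ within a tolerance given in binary, when $K$ is part of the input. This holds even for rational data with $t_j=j$ and all $d_j>0$.*

*Proof.* We reduce from the following NP-complete problem [5, problem SP12]. Given positive integers $\alpha_1,\dots,\alpha_n$, with $n$ even, decide whether there is $\eta\in\{\pm1\}^n$ with $\sum\eta_k=0$ and $\sum\alpha_k\eta_k=0$.

Put $\Lambda=n+20$ and $N+1=(n+1)\Lambda$. Let $\mathcal J$ be the union of the triples $T_k=\{k\Lambda-3,k\Lambda,k\Lambda+3\}$, $k=1,\dots,n$, so that $r=3n$. Call $\zeta$ *aligned* if it has a constant value $\eta_k$ on each $T_k$.

Let $U_0=0$, $U_1=1$, and $U_{j+1}=4U_j-U_{j-1}$. The standard formula for the inverse of a tridiagonal matrix gives, for $j\le l$,
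$$G_{jl}=\kappa\,\phi_j\psi_l,\qquad \phi_j=(-1)^jU_j,\quad\psi_j=(-1)^jU_{N+1-j},\quad\kappa=6/U_{N+1}. \tag{16}$$
We have $3/2\le G_{jj}\le3$. Since $3\le U_{j+1}/U_j\le4$ for $j\geq1$, also
$$4^{-|j-l|}\le|G_{jl}|/G_{jj}\le3^{-|j-l|}.$$
Both $\phi$ and $\psi$ satisfy $x_{j-1}+4x_j+x_{j+1}=0$. As $(-2\pm\sqrt3)^3=-26\pm15\sqrt3$, they also satisfy
$$x_{j-3}+52x_j+x_{j+3}=0. \tag{17}$$

First take $c=(1,52,1)$ on every triple. By (16) and (17), the terms of $\zeta^TA\zeta$ that couple different triples cancel when $\zeta$ is aligned. So the form has one value on all aligned vectors. For any $\zeta$, these coupling terms total at most $3\cdot54^2n^2\,3^{-(\Lambda-6)}<1$ in absolute value.

Within a triple with center $j$, we have $G_{j,j\pm3}\le-3/128$ and $0<G_{j-3,j+3}\le3^{-5}$. A triple on which $\zeta$ is not constant therefore raises the form by at least
$$4\cdot52\cdot\tfrac{3}{128}-4\cdot3^{-5}>4.$$
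Thus the value at a nonaligned vector exceeds the aligned value by more than 3.

We now perturb $c$. The ratio $\phi_j/\psi_j$ is strictly increasing in $j$. Hence there are unique rational numbers $\gamma_j$, vanishing at the centers of the triples, such that
$$\sum_{j\in T_k}\gamma_j\phi_j=\sum_{j\in T_k}\gamma_j\psi_j=\alpha_k,\qquad k=1,\dots,n.$$
Replace $c_j$ by $c_j+\delta\gamma_j$, where $\delta=1/(1000\,r\max\{1,\max_j|\gamma_j|\})$. The new $c_j$ lie in $[1/2,53]$, and each value of the form changes by less than 1. So every nonaligned value still exceeds every aligned value by more than 1.

For aligned $\zeta$, (16) and (17) show that the terms coupling different triples sum to $2\kappa\delta^2\sum_{k<l}\alpha_k\alpha_l\eta_k\eta_l$. The terms within the triples do not depend on $\eta$. Hence
$$\zeta^TA\zeta=Q+\kappa\delta^2\Bigl(\sum_k\alpha_k\eta_k\Bigr)^2,$$
where the rational number $Q$ is computable in polynomial time. An aligned $\zeta$ has sum zero exactly when $\eta$ does, and $\kappa\delta^2<1$. Therefore the minimum in (14) equals $Q$ if the required $\eta$ exists, and it is at least $Q+\kappa\delta^2$ otherwise.

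Take $K=r$ and $\epsilon=\epsilon_1\kappa\delta^2/r$, with a sufficiently small absolute rational constant $\epsilon_1$. The error term in (14) is then less than $\kappa\delta^2\epsilon^4/32$. Knowing $v_K$ within $\kappa\delta^2\epsilon^4/32$ decides the instance. This tolerance, the numbers $d_j$, and values $y_j$ obtained from them by two summations all have polynomial encoding length. ∎

*Remark 4.3.* Unless P = NP, Theorem 3.6(c) thus cannot be extended to all $K$. The reduction uses an exponentially small tolerance and lets $K-S(d)$ grow with $N$. It leaves open the complexity of coarser approximation, and that of a fixed positive value of $K-S(d)$.

## 5. An example

The following data show that the nonconvexity overcome in section 3 is real.

*Example 5.1.* Let $t_j=j$, $T=(1,6,1)$, and $W=(T,T,-T,-T)\in\mathbf R^{12}$. Let $d=(W,-W,W,\dots)$ consist of $n$ blocks, so that $N=12n$ and $S(d)=n$. *Then (3) with $K=n$ has at least $2^n$ solutions, and the shape-preserving spline (2) has $3n$ inflection points.*

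We begin with an observation. Suppose that the nodes $j-1,j,j+1$ carry $T$, that $g$ satisfies (1) and equals $\lambda_+$ on $[j-1,j+1]$, and that $b_{j-2},a_{j+1}\ge0$. Then
$$\lambda_{j-1}<0\quad\text{and}\quad\lambda_{j+1}<0. \tag{18}$$
Indeed, $a_{j-1}\le1$ and $b_j\le1$. If $\lambda_{j+1}\ge0$, then $a_j\le2b_j\le2$, so $b_{j-1}\ge4>a_{j-1}$. Hence $g$ is nondecreasing on $I_{j-1}$, and $\lambda_j\ge2b_{j-1}\ge8$. This gives $b_j\ge\lambda_j/6>1$, a contradiction. The other inequality is symmetric.

Let $g$ solve (3). By (9), the first three and the last three nodes of each block have state zero. By (11), $g$ has the sign of the data, or vanishes, between these nodes. If $g$ is nonnegative and not identically zero on an interval, a minimal pattern can be taken equal to 1 there, and (7) gives $g=\lambda_+$ on that interval. So (18), or its negative, applies to the outer triples. It follows that $g$ vanishes on the two end intervals and on each interval joining two blocks.

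The restriction of $g$ to a block therefore satisfies (1) for the data $\pm W$. It has at least one sign change, and hence exactly one. Conversely, any $n$ solutions for the data $W$, shifted and taken with alternating signs, join into a feasible function. All these concatenations are thus optimal, and it suffices to find two solutions for $n=1$.

For $n=1$, the map $g(t)\mapsto-g(13-t)$ permutes the solutions. Suppose that it fixes $g$. Then $g\ge0$ on $[0,13/2]$, $g$ is linear on $[6,7]$, and $a_6=g(6)/6\ge0$. By (18) with $j=5$, we have $\lambda_6<0$, so $g$ vanishes on $[6,7]$. Hence $g$ has a pattern whose only jump is at $t=6$. Proposition 2.1 then gives $\lambda_6=0$, a contradiction. So there are at least two solutions.

Finally, consider the shape-preserving spline. By (2) and (18), its second derivative also vanishes on the end intervals and between the blocks. By uniqueness, it is a concatenation of signed copies of the function for $n=1$, and that function is odd about $13/2$. On $[6,7]$ it equals $\lambda$, so $a_6=\lambda_6/6$. The inequality $\lambda_6\ge0$ would contradict (18). Therefore $\lambda_6<0<\lambda_7$, and each block contributes three inflection points.
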